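\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
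\newcommand{\pA}{A^{\mathrm p}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\tY}{\tilde Y}
\newcommand{\numer}{num\'eraire}

\title{A short proof of relative growth optimality\\
in a market with endogenous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a discrete-time market with exogenously priced assets, short-lived
endogenously priced assets, and a class of convex portfolio constraints,
Zhitlukhin (2021) constructed a strategy whose share of market wealth has a
submartingale logarithm, whatever the competitors do. We give a short proof
of this theorem for the same strategy and under the same assumptions. It
consists of two first-order conditions and the inequalities between the
harmonic, geometric and arithmetic means. The proof shows more: the share
raised to the power $-1/2$ is a supermartingale, and in general this exponent
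cannot be improved.
\end{abstract}

\section{Introduction}

This paper concerns investment strategies that cannot be driven out of a
market in which prices respond to demand. When all prices are exogenous, the
log-optimal strategy has this property \citep{Kelly56,AlgoetCover88}.
\citet{Zhitlukhin21} found its counterpart for a market which also contains
short-lived assets priced by market clearing. In his model the two classes of
assets are subject to separate convex constraints of conic type, which rule
out negative wealth and unbounded arbitrage, and nothing is assumed about
integrability. The strategy is built in two stages. Its exogenous part is a
limit of solutions of truncated logarithmic problems, and its endogenous part
solves a second maximization problem. The main theorem states that this
strategy is \emph{relative growth optimal}: the logarithm of its share $r_t$
of market wealth is a submartingale in every feasible strategy profile.

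Our aim is to prove this theorem, in its original generality, by a simpler
argument. There are two simplifications.

The first one concerns the truncated problems, which account for most of the
analysis in the original proof. There the truncated utility $\ln g_i$ is
differentiated under the expectation. This calls for a lower bound on
difference quotients, for estimates of $xg_i'(x)/g_i(x)$, and for separate
passages to the limit in the resulting terms. We never differentiate $g_i$.
Its concavity shows directly that the expected \emph{ratio} of two truncated
payoffs is at most one plus the difference of their costs. Ratios are
non-negative, so Fatou's lemma alone carries this inequality to the limit.

The second one concerns the dynamics of the share. We bound $r_t/r_{t+1}$ by
a product $ab$, where $a$ and $b$ are affine in the exogenous and the
endogenous part of the market portfolio, respectively. The first-order
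conditions of the two stages add up to $\E_t(a+b)\le2$, and therefore
\[
\E_t\sqrt{r_t/r_{t+1}}\le \E_t\frac{a+b}{2}\le1 .
\]
No inequality for expected logarithms is needed here, and the conclusion is
stronger than the original one. The same bound on $a+b$ is the \numer\
property of the strategy, which is the second theorem of
\citet{Zhitlukhin21}. For completeness we also derive his third theorem, on
dominance, which assumes that the endogenous assets are unconstrained.

Let us indicate what is taken from earlier work. The model, the strategy and
the three theorems are due to \citet{Zhitlukhin21}, whose arXiv version we
follow. So are the one-period relations of Section~\ref{sec-aux} (in an
equivalent form), the scaling argument for the budget identity, and the
separation of the change of the share into an exogenous and an endogenous
factor. All that we use of this is proved below. His results extend those of
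\citet{Amir13}, where all assets are endogenous, and of \citet{Drokin20},
where a bank account is added. From these two papers we borrow the use of the
bound $\ln x\le2(\sqrt x-1)$ in the proof of dominance. Passing from
log-optimality to an inequality for expected ratios by mixing two portfolios
is classical, see \citet{BellCover88}. Approximation followed by Fatou's lemma
is a standard way to construct \numer\ portfolios, see \citet{Kardaras10} and
\citet[Theorem~2.9]{Fontana20}. Related models were studied by
\citet{Zhitlukhin22}, \citet{ZhitlukhinTokaeva24} and \citet{Shatilovich26}.
We are not aware of another proof of the theorem considered here, or of an
earlier statement about $r_t^{-1/2}$.

Section~\ref{sec-model} recalls the model, Section~\ref{sec-results} states
the results, and Section~\ref{sec-proofs} proves them. Apart from basic
probability theory, we quote only two textbook facts on measurable selection,
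which serve to show that the strategy can be chosen measurably.

\section{The model}
\label{sec-model}

\subsection{Notation}
We write $\s xy$ for the scalar product, $|x|$ and $\|x\|$ for the $L^1$ and
$L^2$ norms, and $e$ for the vector $(1,\ldots,1)$. The logarithm of a vector
is taken coordinatewise. We use the conventions $0/0=0$, $\ln0=-\infty$ and
$0\cdot(\pm\infty)=0$. A set-valued function $\phi$ is called measurable, or a
\emph{random set}, if $\{\phi\cap U\ne\emptyset\}$ is measurable for each open
set $U$.

\subsection{Investors and assets}
Fix a complete probability space $(\Omega,\F,\P)$ with a filtration
$(\F_t)_{t\ge0}$ such that $\F_0$ contains the null sets. There are $N_1$
\emph{exogenous} assets with gross returns $X_t^n>0$, and $N_2$
\emph{endogenous} assets, which are in unit supply, live for one period, and
pay $Y_t^n\ge0$. The sequences $X$ and $Y$ are adapted.

Agents $m=1,\ldots,M$ start with non-random wealth $v_0^m\ge0$. At time $t$
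agent $m$ divides the wealth $v_t^m$ among the assets in proportions
$h_t^m=(\alpha_t^m,\beta_t^m)$ from the set
\[
\HH=\{(\alpha,\beta)\in\R^{N_1}\times\R_+^{N_2}:
\s e\alpha\in[0,1],\ \s e\alpha+|\beta|=1\}.
\]
The market clearing prices of the endogenous assets and the next wealth are
\begin{equation}
p_t^n=\sum_{m=1}^M\beta_t^{m,n}v_t^m,\qquad
v_{t+1}^m=v_t^m\biggl(\s{\alpha_t^m}{X_{t+1}}
+\sum_{n:\,p_t^n>0}\frac{\beta_t^{m,n}Y_{t+1}^n}{p_t^n}\biggr).
\label{wealth}
\end{equation}
The total wealth is $W_t=\sum_mv_t^m$, and the share of agent $m$ is
$r_t^m=v_t^m/W_t$.

A \emph{history} is a sequence $\chi=(\omega,v_0,h_0,h_1,\ldots)$ with
$v_0\in\R_+^M$ and $h_t\in\HH^M$. Let $\G_t^-$ be the $\sigma$-algebra on the
space of histories generated by $\F_t$ and $v_0,h_0,\ldots,h_{t-1}$, and let
$\G_t$ be generated by $\G_t^-$ and $h_t$. Denote by $\Theta_t'\in\G_t^-$ the
set of histories for which \eqref{wealth} gives $v_0,\ldots,v_t\in\R_+^M$ and
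$W_t>0$.

A \emph{strategy} is a sequence of $\G_t$-measurable functions of $\chi$ with
values in $\HH$. A profile of $M$ strategies with initial wealth $v_0$ is
\emph{feasible} if it has a \emph{realization}, that is, an adapted sequence
$h_t(\omega)\in\HH^M$ such that the strategy of each agent $m$ prescribes the
actions $h_t^m(\omega)$ at the history
$(\omega,v_0,h_0(\omega),h_1(\omega),\ldots)$. Realizations need not be
unique, and the results apply to all of them. A function of the history and
its value along a realization will be denoted by the same letter.

The symbols $\P_t$ and $\E_t$ refer to a fixed regular conditional
distribution of $(X_{t+1},Y_{t+1})$ given $\F_t$, with $\G_t$-measurable
quantities held constant.\footnote{\citet{Zhitlukhin21} uses a conditional
distribution on $\Omega$ itself. Countably many $\G_t$-measurable functions
depend on $\omega$ through a countably generated sub-$\sigma$-algebra of
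$\F_t$, so the two conventions agree for almost all $\omega$.} Along a
realization they are versions of the conditional probability and expectation.

\subsection{Portfolio constraints}
All strategies are required to take values in the non-empty
$\G_t^-$-measurable random sets $C_t=(A_t\times B_t)\cap\HH$. Here $A_t$ and
$B_t$ are closed $\G_t^-$-measurable random sets, which are the intersections
of convex cones containing the origin with
\[
\{\alpha\in\R^{N_1}:\s e\alpha\in[0,1]\}\quad\text{and}\quad
\{\beta\in\R_+^{N_2}:|\beta|\le1\},
\]
respectively. Thus an element of $A_t$ or $B_t$ may be multiplied by any
$\lambda\ge0$ which keeps the sum of its coordinates at most 1. Let
\[
L_t=\{u\in\R^{N_1}:\s eu=0,\ \P_t(\s u{X_{t+1}}=0)=1\}
\]
be the space of null investments, and let $\pA_t$ be the orthogonal projection
of $A_t$ on $L_t^\perp$. The following assumptions of \citet{Zhitlukhin21} are
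in force throughout.\footnote{They are listed there for $t\ge1$, but are used
for $t=0$ as well. It is also shown there that, given (A.1) and (A.3),
assumption (A.4) amounts to the absence of unbounded arbitrage. We will not
need this fact.}

\begin{assumptions}
For every $t\ge0$ and every history,
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.2em,topsep=0.25em]
\item\label{A1} $\P_t(\s\alpha{X_{t+1}}\ge0)=1$ for all $\alpha\in A_t$;
\item\label{A2} $\P_t(\s{\alpha^\circ}{X_{t+1}}+\s{\beta^\circ}{Y_{t+1}}>0)=1$
for some $(\alpha^\circ,\beta^\circ)\in C_t$;
\item\label{A3} $\pA_t\subseteq A_t$;
\item\label{A4} $\pA_t$ is compact.
\end{enumerate}
\end{assumptions}

By \ref{A1}, in any realization the wealth of every agent is a.s.\
non-negative.

\section{Main results}
\label{sec-results}

\subsection{The notion of optimality}
\begin{definition}
Given a realization of a feasible profile, the strategy of agent $m$ is
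\emph{relative growth optimal} if $v_t^m>0$ a.s.\ for all $t$ and $\ln r_t^m$
is a submartingale.
\end{definition}

In this case $\ln r_t^m$, being bounded above, has a finite limit. Hence
$\inf_tr_t^m>0$ a.s., which is the defining property of a \emph{survival}
strategy.

\subsection{Construction of a relative growth optimal strategy}
Define the truncating functions and the payoffs of the accessible endogenous
assets by
\[
g_i(x)=\frac1i+i\arctan\frac xi\quad(x\ge0,\ i\ge1),\qquad
\tY_{t+1}^n=Y_{t+1}^n\I(\beta^n>0\text{ for some }\beta\in B_t).
\]
The next lemma describes the strategy of \citet[Lemma~1]{Zhitlukhin21}.

\begin{lemma}
\label{lem-construction}
For each $t\ge0$ one can choose successively the following
$\G_t^-$-measurable functions on $\Theta_t'$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0.2em,topsep=0.25em]
\item for $i\ge1$, maximizers
\begin{equation}
\ha_{t,i}\in\argmax_{\alpha\in\pA_t}\bigl\{\E_t\ln
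g_i(W_t\s\alpha{X_{t+1}}+|\tY_{t+1}|)-\s e\alpha\bigr\};\label{max-alpha}
\end{equation}
\item indices $i_1<i_2<\ldots$ such that the limit
$\ha_t=\lim_j\ha_{t,i_j}\in\pA_t$ exists;
\item a maximizer
\begin{equation}
\hb_t\in\argmax_{\beta\in\tilde B_t}\,
\E_t\frac{\s{\ln\beta}{\tY_{t+1}}}{W_t\s{\ha_t}{X_{t+1}}+|\tY_{t+1}|}
\label{max-beta}
\end{equation}
over the set $\tilde B_t=\{\beta\in B_t:|\beta|=1-\s e{\ha_t}\}$, which is
non-empty.
\end{enumerate}
\end{lemma}

From now on $\hat h$ is any strategy which equals $(\ha_t,\hb_t)$ on
$\Theta_t'$, for any choice of these functions. Outside $\Theta_t'$ it may be
an arbitrary measurable selector of $C_t$.

\begin{theorem}
\label{th-main}
Suppose that, in a feasible profile, agent $m$ uses $\hat h$ and $v_0^m>0$.
Then in every realization this strategy is relative growth optimal. Moreover,
$(r_t^m)^{-1/2}$ is a supermartingale.
\end{theorem}

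The first assertion is Theorem~1 of \citet{Zhitlukhin21}. The second one, by
the maximal inequality for non-negative supermartingales, gives the estimate
\[
\P\Bigl(\inf_{t\ge0}r_t^m\le\delta r_0^m\Bigr)\le\sqrt\delta,
\qquad\delta\in(0,1).
\]
Remark~\ref{rem-sharp} below shows that the exponent $1/2$ cannot be increased
in general.

If all agents used $\hat h$, the endogenous assets would have the gross
returns $Z_{t+1}^n=Y_{t+1}^n/(\hb_t^nW_t)$. With respect to these returns,
$\hat h$ is a \numer\ portfolio.

\begin{theorem}
\label{th-numeraire}
For all $t\ge0$, $\chi\in\Theta_t'$ and $(\alpha,\beta)\in C_t$,
\begin{equation}
\E_t\frac{\s\alpha{X_{t+1}}+\s\beta{Z_{t+1}}}
{\s{\ha_t}{X_{t+1}}+\s{\hb_t}{Z_{t+1}}}\le1.\label{numeraire}
\end{equation}
If the logarithm of the denominator is $\P_t$-integrable, then $(\ha_t,\hb_t)$
maximizes $\E_t\ln(\s\alpha{X_{t+1}}+\s\beta{Z_{t+1}})$ over $C_t$.
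\end{theorem}

\subsection{Asymptotic proximity and dominance}
Let agent 1 use $\hat h$. Along a realization, the market portfolio and the
aggregate portfolio of the competitors are
\[
\bar h_t=(\bar\alpha_t,\bar\beta_t)=\sum_{m\ge1}r_t^mh_t^m,\qquad
\tilde h_t=\sum_{m\ge2}\frac{r_t^m}{1-r_t^1}h_t^m.
\]
The deviation of a portfolio $h=(\alpha,\beta)$ from $\hat h_t$ is measured by
\[
\Delta_t(h)=\biggl(\frac{\s{\ha_t-\alpha}{X_{t+1}}}{Q_{t+1}}\biggr)^2
+\|\hb_t-\beta\|^2,\qquad
Q_{t+1}=\max_{u\in A_t}\s u{X_{t+1}}+\frac{|Y_{t+1}|}{W_t}.
\]
Almost surely $X_{t+1}$ is orthogonal to $L_t$, so the maximum is attained on
the compact set $\pA_t$, and $Q_{t+1}>0$ by \ref{A2}.

\begin{theorem}
\label{th-dominance}
Let $B_t=\{\beta\in\R_+^{N_2}:|\beta|\le1\}$ for all $t$. Suppose that, in a
feasible profile, agent 1 uses $\hat h$ and $v_0^1>0$. Then
\begin{equation}
\E\sum_{t\ge0}\Delta_t(\bar h_t)\le4\ln(1/r_0^1),\label{proximity}
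\end{equation}
so the series converges a.s. Furthermore, $r_t^1\to1$ a.s.\ on the set
$\{\sum_t\Delta_t(\tilde h_t)=\infty\}$.
\end{theorem}

\section{Proofs of the main results}
\label{sec-proofs}

\subsection{Auxiliary results on the one-period problems}
\label{sec-aux}
Fix $t$ and $\chi\in\Theta_t'$, and drop the time indices from
$A_t,B_t,W_t,X_{t+1},\tY_{t+1}$, etc. Relations between random variables are
understood $\P_t$-a.s. Let $\ha$ be the limit of any convergent subsequence of
maximizers $\ha_i$ in \eqref{max-alpha}, and put
\[
V(\alpha)=W\s\alpha X+|\tY|,\qquad \hat V=V(\ha),\qquad
\mu=\E_t(\tY/\hat V).
\]
Note that $\ha\in A$ by \ref{A3} and \ref{A4}, and $V(\alpha)\ge|\tY|$ for
$\alpha\in A$ by \ref{A1}.

\begin{lemma}
\label{lem-alpha}
We have $\hat V>0$ and
\begin{gather}
\E_t\bigl(V(\alpha)/\hat V\bigr)\le1+\s e{\alpha-\ha}
\quad\text{for all }\alpha\in A,\label{foc-alpha}\\
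|\mu|=1-\s e\ha.\label{budget}
\end{gather}
\end{lemma}

\begin{proof}
Null investments change neither $V(\alpha)$ nor $\s e\alpha$, so $\ha_i$ is a
maximizer over the whole of $A$. Take $\alpha\in A$ and let
$R_i=g_i(V(\alpha))/g_i(V(\ha_i))$. Since $g_i$ is concave, replacing $\ha_i$
with $(1-\epsilon)\ha_i+\epsilon\alpha$ multiplies $g_i(V(\ha_i))$ by at least
$1+\epsilon(R_i-1)$. Hence, by the optimality of $\ha_i$,
\[
\E_t\ln\bigl(1+\epsilon(R_i-1)\bigr)\le\epsilon\s e{\alpha-\ha_i},
\qquad\epsilon\in(0,1).
\]
For fixed $i$ the variable $R_i$ is bounded, because $1/i\le g_i\le3i$.
Dividing by $\epsilon$ and letting $\epsilon\to0$, we get
$\E_tR_i\le1+\s e{\alpha-\ha_i}$. By Fatou's lemma, along the subsequence,
\[
\E_t\liminf R_i\le1+\s e{\alpha-\ha}.
\]
As $g_i(x)\to x$ locally uniformly, the numerator and the denominator of $R_i$
tend to $V(\alpha)$ and $\hat V$. For $\alpha=\alpha^\circ$ from \ref{A2} we
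have $V(\alpha^\circ)>0$, so $R_i\to\infty$ on $\{\hat V=0\}$, and this set
must be null. The last display is then \eqref{foc-alpha}.

Now put $\alpha=\lambda\ha$ in \eqref{foc-alpha}. Since
$V(\lambda\ha)=\lambda\hat V+(1-\lambda)|\tY|$, the result is
\[
(1-\lambda)\bigl(|\mu|-1+\s e\ha\bigr)\le0.
\]
The choice $\lambda=0$ gives $|\mu|\le1-\s e\ha$, which proves \eqref{budget}
if $\s e\ha=1$. Otherwise some $\lambda>1$ is admissible and gives the
opposite inequality.
\end{proof}

Let $J=\{n:\mu^n>0\}$. For $n\notin J$ we have $\tY^n=0$, so such an asset
either pays nothing or cannot be bought. By \eqref{budget}, problem
\eqref{max-beta} is to maximize $\sum_{n\in J}\mu^n\ln\beta^n$ over
$\tilde B=\{\beta\in B:|\beta|=|\mu|\}$.

\begin{lemma}
\label{lem-beta}
The set $\tilde B$ is non-empty. Any maximizer $\hb$ satisfies $\hb^n>0$ for
$n\in J$, and
\begin{equation}
\sum_{n\in J}\mu^n\beta^n/\hb^n\le|\beta|\quad\text{for all }\beta\in B.
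\label{foc-beta}
\end{equation}
\end{lemma}

\begin{proof}
If $\mu=0$, then $\tilde B=\{0\}$ and $J=\emptyset$, so assume $\mu\ne0$. By
the definition of $\tY$, for each $n\in J$ some vector in $B$ has a positive
$n$-th coordinate. The average of these vectors, suitably scaled, is a point
of $\tilde B$ where the objective is finite. Hence $\hb^n>0$ for $n\in J$. For
$\beta\in\tilde B$, the derivative of the objective at $\hb$ in the direction
$\beta-\hb$ equals $\sum_{n\in J}\mu^n\beta^n/\hb^n-|\mu|$ and is
non-positive. This is \eqref{foc-beta} on $\tilde B$, and it extends to $B$ by
homogeneity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-construction}}
We use two facts about random sets in a Euclidean space, valid over any
measurable space \citep[Corollary~18.14 and Theorem~18.19]{AliprantisBorder06}.
\emph{Castaing's theorem} says that a set-valued function with non-empty
closed values is measurable if and only if it has the form
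$\cl\{\xi_k:k\ge1\}$ with measurable $\xi_k$. The \emph{measurable maximum
theorem} says that if $f(\chi,x)$ is real-valued, measurable in $\chi$ and
continuous in $x$, then its maximizers over a non-empty compact random set
form a non-empty compact random set, which has a measurable selector.

The space $L$ is the kernel of the measurable positive semidefinite matrix
$G=ee^\top+\E_t\bigl(XX^\top/(1+\|X\|^2)\bigr)$, so the projection
$\Pi=\lim_kG(G+k^{-1}\mathrm{Id})^{-1}$ on $L^\perp$ is measurable. If
$A=\cl\{\xi_k\}$, then $\pA=\cl\{\Pi\xi_k\}$. Thus $\pA$ is a compact random
set, and (a) follows from the measurable maximum theorem.

For (b) we use the well-known argument of \citet{KabanovStricker01}. Given
real measurable functions $\zeta_i$ which form a bounded sequence at each
point, put $i_0=0$ and
$i_j=\min\{i>i_{j-1}:|\zeta_i-\liminf_k\zeta_k|\le1/j\}$. These indices are
measurable and $\zeta_{i_j}$ converges. Apply this to the coordinates of
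$\ha_i$ in turn, each time within the subsequence already chosen.

For (c), the set $\tilde B$ is non-empty by Lemma~\ref{lem-beta}. It is
therefore the set of maximizers of $-(|\beta|-|\mu|)^2$ over $B$, and so a
compact random set. It remains to apply the measurable maximum theorem to the
exponential of the objective, $\prod_{n\in J}(\beta^n)^{\mu^n}$, which is
continuous in $\beta$.\qed

\subsection{Proofs of Theorems~\ref{th-main} and~\ref{th-numeraire}}
In the notation of Section~\ref{sec-aux}, consider the random weights
\[
w^0=W\s\ha X/\hat V,\qquad w^n=\tY^n/\hat V\quad(n\in J).
\]
They are non-negative and add up to 1. We have $\E_tw^n=\mu^n$ for $n\in J$,
and so $\E_tw^0=\s e\ha$ by \eqref{budget}. For a portfolio
$(\alpha,\beta)\in C$ put $q^0=1$, $q^n=\beta^n/\hb^n$ for $n\in J$, and
\[
a=V(\alpha)/\hat V,\qquad b=\sum_{n\in J_0}w^nq^n,
\qquad\text{where }J_0=J\cup\{0\}.
\]
Applying first \eqref{foc-alpha} and then \eqref{foc-beta}, we obtain
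\begin{equation}
\E_t(a+b)\le1+\s e\alpha+\sum_{n\in J}\mu^nq^n
\le1+\s e\alpha+|\beta|=2.\label{key}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Write $r_t=r_t^m$ and assume, by induction, that $v_t^m>0$. Let $a,b,q$
correspond to the market portfolio $(\bar\alpha,\bar\beta)=\sum_kr_t^kh_t^k$,
which belongs to $C$ by convexity. The prices are $p_t^n=W\bar\beta^n$, and
$\bar\beta^n\ge r_t\hb^n>0$ for $n\in J$. The endogenous assets outside $J$
contribute nothing to \eqref{wealth}. Hence
\[
v_{t+1}^m=r_t\hat V\sum_{n\in J_0}\frac{w^n}{q^n}>0,\qquad
W_{t+1}=V(\bar\alpha)=a\hat V.
\]
A weighted harmonic mean does not exceed the arithmetic mean, so
\begin{equation}
\frac{r_t}{r_{t+1}}=a\biggl(\sum_{n\in J_0}\frac{w^n}{q^n}\biggr)^{-1}
\le ab\le\Bigl(\frac{a+b}2\Bigr)^2.\label{ratio}
\end{equation}
By \eqref{key}, $\E_tr_{t+1}^{-1/2}\le r_t^{-1/2}$. Since $r_0$ is a positive
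constant, $r_t^{-1/2}$ is a supermartingale. It is not less than 1, so its
logarithm $-\frac12\ln r_t$ is integrable, and is a supermartingale by
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-numeraire}]
The fraction in \eqref{numeraire} equals
\[
\frac{W\s\alpha X+\sum_{n\in J}q^n\tY^n}{\hat V}=a+b-1,
\]
so \eqref{numeraire} is \eqref{key}. The second assertion follows from
$\ln x\le x-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-dominance}}
We keep the notation of the proof of Theorem~\ref{th-main}, with $m=1$. Now
$\tY=Y$, and the coordinate unit vectors belong to $B$. Substituting them in
\eqref{foc-beta} gives $\mu^n\le\hb^n$ for all $n$. As $|\mu|=|\hb|$, we find
\begin{equation}
\hb=\mu.\label{explicit}
\end{equation}
The first inequality in \eqref{key} thus reads
$\E_t(2-a-b)\ge\sum_{n\notin J}\bar\beta^n$. The equality in \eqref{ratio},
the concavity of the logarithm, and the bound
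$-\ln x\ge2(1-\sqrt x)=1-x+(1-\sqrt x)^2$ yield
\[
\ln\frac{r_{t+1}}{r_t}\ge-\ln a-\sum_{n\in J_0}w^n\ln q^n
\ge2-a-b+(1-\sqrt a)^2+\sum_{n\in J}w^n(1-\sqrt{q^n})^2.
\]
Since $\E_tw^n=\hb^n$ for $n\in J$ and $\hb^n=0$ for $n\notin J$, it follows
that
\[
\E_t\ln\frac{r_{t+1}}{r_t}\ge\E_t(1-\sqrt a)^2
+\sum_{n=1}^{N_2}\bigl((\hb^n)^{1/2}-(\bar\beta^n)^{1/2}\bigr)^2.
\]
For $x,y\in[0,1]$ we have $(\sqrt x-\sqrt y)^2\ge(x-y)^2/4$. Apply this to
each term of the sum, and also to $x=\hat V/(WQ_{t+1})$,
$y=V(\bar\alpha)/(WQ_{t+1})$, for which
$(\sqrt x-\sqrt y)^2=x(1-\sqrt a)^2\le(1-\sqrt a)^2$. We get
\[
\E_t\Delta_t(\bar h_t)\le4\E_t(\ln r_{t+1}-\ln r_t).
\]
Taking expectations, summing over $t$, and using $\ln r_t\le0$, we arrive at
\eqref{proximity}. Finally, $r_t$ converges a.s.\ and
$\Delta_t(\bar h_t)=(1-r_t)^2\Delta_t(\tilde h_t)$. Hence
$\sum_t\Delta_t(\tilde h_t)<\infty$ a.s.\ on the set where the limit of $r_t$
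is less than 1.\qed

\begin{remark}
\label{rem-sharp}
In Theorem~\ref{th-main}, the sequence $r_t^{-1/2}$ cannot be replaced with
$r_t^{-\gamma}$ for any $\gamma>1/2$. Take one exogenous asset with
$A_t=[0,1]$, two unconstrained endogenous assets, and two agents with
$v_0=(1/2,1/2)$. Let $\F_0$ be trivial, let $\Gamma\in\F_1$ have probability
$\theta\in(0,1)$, and put
\[
X_1=\tfrac14\bigl(1+\I(\Gamma)/\theta\bigr),\qquad
Y_1=\bigl(\I(\Gamma),\,1-\I(\Gamma)\bigr).
\]
By \eqref{budget},
$\ha_0=\E\bigl(\ha_0X_1/(\ha_0X_1+1)\bigr)\le\ha_0/2$, so $\ha_0=0$. Then
$\hb_0=(\theta,1-\theta)$ by \eqref{explicit}. Let agent 1 use $\hat h$, and
let agent 2 choose $\alpha_0^2=1/2$, $\beta_0^2=(1/2,0)$. On $\Gamma$ we have
$v_1^1\le2\theta$ and $W_1\ge1/(16\theta)$, so $r_1^1\le32\theta^2$.
Consequently $\E(r_1^1)^{-\gamma}\ge32^{-\gamma}\theta^{1-2\gamma}$, which
exceeds $(r_0^1)^{-\gamma}=2^\gamma$ when $\theta$ is small.
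\end{remark}

\small
\setlength{\bibsep}{0.2em plus 0.3em}
\end{document}
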